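# Training Max-Margin Markov Networks at Rates Nearly Free of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excessive gap method of Zhang, Saha and Vishwanathan trains a max-margin Markov network (M³N) in $O(\sqrt{G^2\log|\mathcal Y|/(\lambda\epsilon)})$ iterations, where $G$ bounds the feature norms. Later stochastic methods reduce the dependence on the number of examples but retain the factor $\log|\mathcal Y|$, which is linear in the size of the network. We replace this factor by a polylogarithm of the size, for every model decoded by dynamic programming and for arbitrary additive features. The method adapts its smoothing to the directions in which it moves. Its batch version bounds the duality gap, and its stochastic version keeps the full gain of variance reduction. For sequences, each inference call takes almost linear time, so at high accuracy the running time improves by nearly the square root of the sequence length. A lower bound shows that the batch rate is optimal for deterministic methods up to logarithmic factors.

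## 1 Introduction

A structured predictor outputs a composite object, such as a tag sequence or a parse tree. Given $n$ examples and a label space $\mathcal Y$, an M³N (Taskar et al., 2003) is trained by minimizing

$$
J(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\max_{y\in\mathcal Y}\big\{\ell^i_y-\langle w,\psi^i_y\rangle\big\}. \tag{1}
$$

Here $\ell^i_y$ is the label loss, and $\psi^i_y\in\mathbb R^p$ is the feature vector of the correct label minus that of $y$. Let $G=\max_{i,y}\|\psi^i_y\|$, $K=G^2/(\lambda\epsilon)$, and let $D$ be the dual objective. Zhang, Saha and Vishwanathan (2010) adapted the excessive gap technique of Nesterov (2005) to prove

$$
J(w_k)-D(\alpha_k)\le\frac{6G^2\log|\mathcal Y|}{\lambda(k+1)(k+2)}. \tag{2}
$$

Table 1 compares this bound with others. Methods based on the most violated label have no dependence on $|\mathcal Y|$, but are linear in $K$. Entropy smoothing gives $\sqrt K$ at the price of $\sqrt{\log|\mathcal Y|}$. With $m$ nodes of $s$ states each, that price is $\sqrt{m\log s}$.

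| Algorithm | Type of gap | Inference calls |
|---|---|---|
| Bundle method (Teo et al., 2010) | primal | $O(nK)$ |
| Block Frank–Wolfe (Lacoste-Julien et al., 2013) | expected duality | $\tilde O(n+K)$ |
| Excessive gap (Zhang et al., 2010) | duality | $O(n\sqrt{K\log\lvert\mathcal Y\rvert})$ |
| Casimir (Pillutla et al., 2018) | expected primal | $\tilde O(n+\sqrt{nK\log\lvert\mathcal Y\rvert})$ |
| **This paper, batch** | duality | $O(n\sqrt{K\Gamma})$ |
| **This paper, stochastic** | expected primal | $O(n\log\log n+\sqrt{nK\Gamma})$ |

*Table 1: Calls on single examples needed for accuracy $\epsilon$, when $K\ge1$.*

For the related hard-margin matrix game, Karmarkar et al. (2026) improve the exponent of $\epsilon$ in the number of matrix-vector products. Applied to structured labels, their bound hides powers of $\log|\mathcal Y|$, and their algorithm works with vectors indexed by all labels.

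In this paper we replace $\log|\mathcal Y|$ by the factor $\Gamma$ in Table 2.

| Model | Features | $\Gamma$ | Cost of a call |
|---|---|---|---|
| Any graph with $N$ clique states in total | concatenated | $\log N$ | a convex program over the marginals |
| Sequence | additive | $\log m\,\log s$ | $(ms^2)^{1+o(1)}$ |
| Treewidth below $\omega$, clique set $\mathcal C$ | additive | $\omega\log s\,\log^3m$ | $O((m+\lvert\mathcal C\rvert)s^{3\omega})$ |
| Dynamic program of size $Z$, derivations of size at most $m$ | additive | $\log Z\,\log^3m$ | $O(Z^3\log m)$ |

*Table 2: Our replacement for $\log|\mathcal Y|$. Costs exclude products with the feature matrix.*

The first row is the setting of (2), in which each clique owns a block of $w$. The other rows also allow parameters to be shared between cliques. In every row $G$ remains the norm of a whole label's feature vector, with no assumption on the norms of its parts.

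Section 2 gives an algorithm for smoothings that change over time. Section 3 constructs such smoothings, and Section 4 implements them. Section 5 gives the lower bound. Longer proofs are in the appendix.

## 2 Excessive Gap Technique with Adaptive Smoothing

We drop the index $i$ when discussing one example. A label is a set of *parts*, such as states of cliques, and every part occurs in some label. Losses and features are *additive*:

$$
\ell_y=\sum_{e\in y}\ell_e,\qquad \psi_y=\sum_{e\in y}\psi_e .
$$

Let $Q$ be the convex hull of the indicator vectors of the labels, and put

$$
\Psi z=\sum_e z_e\psi_e,\qquad \theta(w)=\ell-\Psi^\top w,\qquad M(\theta)=\max_{z\in Q}\langle\theta,z\rangle .
$$

For $\alpha\in\prod_iQ^i$ define $L(w,\alpha)=\frac\lambda2\|w\|^2+\frac1n\sum_i\langle\alpha^i,\theta^i(w)\rangle$. Then $J(w)=\max_\alpha L(w,\alpha)$. The dual in (2), written in terms of marginals, is $D(\alpha)=\min_wL(w,\alpha)$.

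The usual technique needs an approximation of $M$ that is smooth in every direction. We let the approximation start nonsmooth and repair it as the algorithm runs.

**Definition 1.** A *smoother* holds a convex function $F$, initially with $F(0)\le0$. It answers a *query* $\theta$ with a point of $Q$. On an *update* $u\in\mathbb R^p$ it replaces $F$ by a convex function $F^+\le F$ and records a *charge* $\chi\in\mathbb R$. It has *constant* $C$ if two conditions hold.

* **(S1)** If $z,\tilde z$ are answers at $\theta,\tilde\theta$ for the current $F$, and the update is $u=\Psi(z-\tilde z)$, then
$$
F(\theta)+F^+(\tilde\theta)\le2F(\tilde\theta)+\langle z,\theta-\tilde\theta\rangle-\|u\|^2+\chi .
$$
* **(S2)** At all times and for all $\theta$, we have $M(\theta)-F(\theta)+\frac12\sum\chi\le C$, where the sum is over the charges so far.

Algorithm 1 keeps one smoother per example. In *batch mode*, $q=1$ and $I=\{1,\dots,n\}$. In *stochastic mode*, $q=n\ge2$ and $I$ is a fresh uniformly random singleton at each step.

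**Algorithm 1.** Set $B_0=W=0$, $w_0=g=0$ and $\alpha_0=0$. For epochs $k=1,2,\dots$:

1. Let $b_k>0$ solve $b_k^2=\lambda(qB_{k-1}+b_k)$. Set $B_k=B_{k-1}+b_k$ and $\gamma=b_k/q$.
2. Query each smoother $i$ at $\Theta^i=B_{k-1}\theta^i(w_{k-1})$ to get $\tilde z^i$. Set $\tilde g=\frac1n\sum_i\Psi^i\tilde z^i$.
3. For $j=1,\dots,q$:
   * Set $W\leftarrow W+\gamma$ and $x_j=(g+\gamma\tilde g)/(\lambda W)$. Then choose $I$.
   * For $i\in I$, query at $\Theta^i+2b_k\theta^i(x_j)$ to get $z^i$, and set $u^i=\Psi^i(z^i-\tilde z^i)$.
   * Set $g\leftarrow g+\gamma(\tilde g+\bar u)$, where $\bar u$ is the mean of $u^i$ over $I$.
   * For $i\in I$, update smoother $i$ with $u^i$. Query it again at $\Theta^i$ to refresh $\tilde z^i$ and $\tilde g$.
4. Set $w_k=(B_{k-1}w_{k-1}+\gamma\sum_jx_j)/B_k$. In batch mode, also set $\alpha_k^i=(B_{k-1}\alpha^i_{k-1}+b_kz^i)/B_k$.

An epoch makes $3n$ queries and $n$ updates. The coupling to a snapshot comes from Allen-Zhu (2017). The use of dual averaging and the fast initial growth of $B_k$ follow Song et al. (2020). Those analyses assume fixed smooth functions, whereas ours uses only (S1) and (S2).

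**Theorem 2 (Rates of convergence).** Suppose every smoother has constant $C$. In batch mode,

$$
J(w_k)-D(\alpha_k)\le\frac{4C}{\lambda(k+1)^2}.
$$

In stochastic mode, with $k_0=1+\lceil\log_2\log_2n\rceil$ and $k\ge0$,

$$
\mathbb E\,J(w_{k_0+k})-\min J\le\frac{9C}{\lambda n(k+2)^2}.
$$

*Proof.* See Appendix A.

To obtain Table 1, it remains to construct smoothers with $C=O(G^2\Gamma)$.

## 3 Training Max-Margin Markov Networks

### 3.1 Rates for Concatenated Features

We first connect Definition 1 to prox-functions.

**Lemma 3.** Let $F(\theta)=\max_{z\in Q}\{\langle\theta,z\rangle-d(z)\}$, where $d\ge0$ is continuous and convex, and updates can only increase $d$. Suppose answers attain the maximum to within $\eta$. Then (S1) holds whenever

$$
\chi\ge2\eta+\|u\|^2-\Delta,\qquad\text{where }\ \Delta=d(z)+d(\tilde z)-2d\big(\tfrac{z+\tilde z}2\big).
$$

*Proof.* With $\bar z=(z+\tilde z)/2$, near-optimality of the two answers gives

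$$
F(\theta)+F(\tilde\theta)\le\langle z,\theta-\tilde\theta\rangle+2\big[\langle\tilde\theta,\bar z\rangle-d(\bar z)\big]-\Delta+2\eta .
$$

The bracket is at most $F(\tilde\theta)$, and $F^+\le F$. ∎

Concatenation makes the features of the parts of any one label pairwise orthogonal. In this case a fixed prox-function suffices. It is a weighted form of the entropy over parts used by Koolen et al. (2010).

**Theorem 4.** Suppose there are at most $N$ parts, and the parts of each label have pairwise orthogonal features. Put $C=4G^2(1+\log N)$ and

$$
d(z)=C+4\sum_e\|\psi_e\|^2z_e\log z_e .
$$

With exact answers, this defines a smoother with constant $C$. Hence the batch iterates satisfy

$$
J(w_k)-D(\alpha_k)\le\frac{16G^2(1+\log N)}{\lambda(k+1)^2}.
$$

*Proof.* Write $t_e=\|\psi_e\|^2$. Orthogonality gives $t_e\le G^2$ and $\sum_et_ez_e\le G^2$ on $Q$. Since $0\le-x\log x\le x\log N+1/N$ on $[0,1]$, we have $0\le d\le C$. Thus $F(0)\le0$ and $M-F\le C$.

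Let $z$ be in the relative interior of $Q$. For a unit vector $x$ and any $\delta$, Cauchy–Schwarz gives

$$
\langle x,\Psi\delta\rangle^2\le\Big(\sum_{e:\,t_e>0}z_e\frac{\langle x,\psi_e\rangle^2}{t_e}\Big)\Big(\sum_e\frac{t_e\delta_e^2}{z_e}\Big).
$$

The first factor is linear in $z$, and is at most $1$ at each label by Bessel's inequality. So $d(z)-2\|\Psi z\|^2$ is convex on $Q$. Therefore $\Delta\ge\|u\|^2$, and Lemma 3 applies with $\chi=0$. ∎

### 3.2 A Factorization Lemma

With shared parameters, many small features can point in one direction, and their individual norms no longer show how much smoothing is needed. The next lemma handles this. It is a finite, online version of the factorization theorem of Nikishin (1970) and Maurey (1974), and its proof adapts the classical exhaustion and random sign argument.

Let $R_1,\dots,R_\nu$ be seminorms on $\mathbb R^p$, and start with weights $r_c=0$. On receiving $u\ne0$, put $a_c=R_c(u)/\|u\|$ and $A=\sum_ca_c$. Find the largest $\rho\ge0$ with $\sum_c(\rho a_c-r_c)_+\ge\rho^2$, and set

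$$
r_c\leftarrow\max\{r_c,\ \rho a_c,\ A^2/\nu\}. \tag{3}
$$

For $u=0$ do nothing. Sorting the breakpoints $r_c/a_c$ finds $\rho$ in $O(\nu\log(2\nu))$ time.

**Lemma 5.** Suppose $\sum_cR_c(u)\le\beta\|u\|$ for all $u$. After any sequence $u_1,\dots,u_T$, and with $0/0=0$,

$$
\sum_cr_c\le3\beta^2,\qquad \sum_c\frac{R_c(u_t)^2}{r_c}\le2(1+\log\nu)\|u_t\|^2\quad(t\le T).
$$

Consequently,

$$
\sum_c\Big(\sum_tR_c(u_t)^2\Big)^{1/2}\le\beta\Big(6(1+\log\nu)\sum_t\|u_t\|^2\Big)^{1/2}. \tag{4}
$$

*Proof.* See Appendix B.

### 3.3 Rates for Arbitrary Additive Features

We represent a dynamic program by a *circuit*: a rooted directed acyclic graph whose leaves are parts and whose other vertices are max gates or sum gates. Empty sums are allowed. A *derivation* from a vertex is a tree obtained by following one child at each max gate and all children at each sum gate. We require that the leaves of each derivation from the root are distinct and form a label, and that every label arises this way. The value of vertex $v$ is denoted $M_v(\theta)$, so the root computes $M(\theta)$.

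Three parameters matter:

* $H$ bounds the number of max gates on a path from the root.
* $S$ bounds the number of children of a max gate.
* $\nu\ge1$ bounds the number of max gates in a derivation.

Put $\Lambda=\max\{16,\log S\}$. Give each max gate a temperature $\tau_v$, initially zero, and replace its operation by $\sigma_{\tau_v}$, where

$$
\sigma_\tau(x)=\tau\log\sum_je^{x_j/\tau}-2\Lambda\tau,\qquad \sigma_0(x)=\max_jx_j .
$$

Let $F_v$ be the resulting value of $v$, and let $F$ be the value of the root.

To answer a query, consider the random derivation that chooses child $j$ of $v$ with probability proportional to $e^{F_j/\tau_v}$. At temperature zero it chooses a maximizing child. Return its expected indicator vector.

On an update $u$, set

$$
R_v(u)=M_v(\Psi^\top u)+M_v(-\Psi^\top u),\qquad \tau_v^2\leftarrow\tau_v^2+\frac{4R_v(u)^2}{\Lambda}. \tag{5}
$$

The seminorm $R_v(u)$ is the range of $\langle u,\psi\rangle$ over derivations from $v$. A query or an update takes two sweeps through the circuit, and neither needs to know $G$.

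**Theorem 6.** For arbitrary additive features, this smoother has constant

$$
C=192\,G^2H^2\Lambda(1+\log\nu).
$$

*Proof.* See Appendix C.

Smoothing individual gates goes back to the dilated entropy of Hoda et al. (2010). See Farina et al. (2021) for fixed weights and Mensch and Blondel (2018) for dynamic programs. Rule (5) is of AdaGrad type (Duchi et al., 2011), and summing local costs along one derivation is borrowed from counterfactual regret minimization (Zinkevich et al., 2007). The gain here comes from applying (4) to that derivation. The factorization appears only in the analysis, so it may differ from one derivation to another.

## 4 Efficient Implementation by Exploiting the Graph

### 4.1 Shallow Circuits

Standard message passing can have depth $m$, but known constructions reduce this to $O(\log m)$. Assume $m,s\ge2$ from now on.

**Corollary 7.** The following hold for arbitrary additive features.

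1. A graphical model with $m$ nodes, $s$ states, clique set $\mathcal C$ and a given tree decomposition with bags of size at most $\omega$ has a smoother with $C=O(G^2\omega\log s\log^3m)$. Its circuit has size $O((m+|\mathcal C|)s^{3\omega})$.
2. A circuit with $Z\ge2$ vertices and edges, whose derivations have at most $m$ vertices, has a smoother with $C=O(G^2\log Z\log^3m)$. The smoother's circuit has size $O(Z^3\log m)$.

*Proof.* See Appendix D.

The second case includes context-free parsing.

### 4.2 Sequences in Almost Linear Time

Depth reduction makes each call more expensive. For sequences we can avoid this by solving a flow problem, as Taskar et al. (2006) did for Euclidean projections in matching and cut models. We use the following result.

> **Entropic flows** (Chen et al., 2022, Section 10). Consider a feasible flow problem with $E$ arcs and objective $\sum_e(c_ef_e+t_ef_e\log f_e)$, where $t_e\ge0$. Suppose demands, costs and weights are bounded by $\exp(\log^{O(1)}E)$. For any fixed $a$, a randomized algorithm finds a feasible flow within $O(\exp(-\log^aE))$ of the minimum in time $E^{1+o(1)}$, with high probability.

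Let $\mathcal Y=\{0,\dots,s-1\}^m$, and add a dummy node with $y_0=0$. The parts of $y$ are $(v,y_{v-1},y_v)$ for $v=1,\dots,m$. Then $Q$ is the set of unit flows in the trellis.

Define $h_v^u(a,b)$ as the change in $\langle u,\psi_y\rangle$ when $y_v$ switches from $0$ to $b$, while $y_{v-1}=a$ and, if $v<m$, $y_{v+1}=0$. Apply rule (3) to the seminorms $R_v(u)=\max_{a,b}|h^u_v(a,b)|$, and use the prox-function

$$
d(z)=\sum_{v=1}^mt_v\Big(2\log s+\sum_{a,b}z_{v,a,b}\log z_{v,a,b}\Big),\qquad t_v=8(1+\log m)\,r_v .
$$

Fix any $0<G_0\le G$. After $j$ updates, answer queries to accuracy $\eta_j=G_0^2/(j+1)^2$.

**Theorem 8.** This smoother has constant $C=O(G^2\log m\log s)$.

Suppose also that $|\ell_e|$, $\|\psi_e\|$, $n$, $\lambda^{\pm1}$, $1/\epsilon$ and $1/G_0$ are at most $\exp(\log^{O(1)}(ms))$. Let $\mathcal T\ge p$ bound the time of a product with $\Psi^i$ or its transpose. Then stochastic mode reaches expected primal gap $\epsilon$, and can be carried out with high probability in time

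$$
O\Big(\big(n\log\log(4n)+\sqrt{nK\log m\log s}\,\big)\big(\mathcal T+(ms^2)^{1+o(1)}\big)\Big).
$$

*Proof.* See Appendix E.

### 4.3 Kernelization

Every vector in $\mathbb R^p$ formed by Algorithm 1 is a linear combination of the features of parts, and the smoothers use such vectors only through inner products. Storing coefficients therefore gives a kernel implementation with the same number of calls.

## 5 Discussion

For sequences with a fixed number of states, the earlier bounds in Table 1 give $\tilde O(n+\min\{K,\sqrt{nKm}\})$ calls. Theorem 8 gives $\tilde O(n+\sqrt{nK})$ calls of almost the same cost. For $K\ge n$, the gain is $\min\{\sqrt{K/n},\sqrt m\}$ up to subpolynomial factors.

Zhang et al. (2010) asked about lower bounds and the role of the graph. For deterministic methods, the exponent of $\epsilon$ cannot be improved in a bound that is polylogarithmic in $m$. Let a *pass* submit arbitrary vectors $w,z$ and receive $\Psi^\top w$ and $\Psi z$. All other computation is free, and the graph, the losses and $\lambda$ are known. A batch epoch uses $O(1)$ passes.

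**Theorem 9.** Fix $G,\lambda>0$ and $k\ge1$. For every deterministic algorithm making $k$ passes, there is an instance with one example, $2(k+1)^5+1$ binary nodes, no edges and $\max_y\|\psi_y\|\le G$, on which the output $\hat w$ satisfies

$$
J(\hat w)-\min J\ge\frac{G^2}{2048\,\lambda(k+1)^2}.
$$

*Proof.* See Appendix F.

On these instances, Theorems 2 and 6 with $H=1$ give gap $O(G^2\log(k+1)/(\lambda k^2))$. The bounds thus differ by one logarithm.

The results have limits. Our calls use the structure of the model, so a black-box marginal inference routine is not enough. The constants are large, the flow solver is of theoretical interest, and for general dynamic programs the cost of depth reduction can exceed the saving in calls. Theorem 9 uses shared parameters and does not cover concatenated features or randomized algorithms. It remains open whether our rates are attainable with calls that take time linear in the size of an arbitrary dynamic program.

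## Appendix A: Proof of Theorem 2

Write $\operatorname{avg}$ for the mean over $i\in I$. In both modes $q|I|=n$. If numbers $a_i$ are fixed before $I$ is chosen, then $\operatorname{avg}a_i$ has conditional expectation $\frac1n\sum_ia_i$.

**The smoothed loss.** Let $P_k=\frac1n\sum_iF^i(B_k\theta^i(w_k))$, using the functions held at the end of epoch $k$. Then $P_0\le0$.

Within epoch $k$, let $F^i_j$ be the function held before step $j$, and $F^i_{q+1}$ the final one. Put $\theta^i_j=\Theta^i+2b_k\theta^i(x_j)$. Since $\theta^i$ is affine,

$$
B_k\theta^i(w_k)=\tfrac12\Theta^i+\tfrac1{2q}\sum_j\theta^i_j .
$$

Convexity and $F^i_{q+1}\le F^i_j$ give

$$
P_k\le\frac{P'}2+\frac1{2q}\sum_j\frac1n\sum_iF^i_j(\theta^i_j),\qquad P'=\frac1n\sum_iF^i_{q+1}(\Theta^i). \tag{6}
$$

Both $F^i_j$ and $\theta^i_j$ are fixed before step $j$ chooses $I$. In expectation we may therefore replace the mean of $F^i_j(\theta^i_j)$ by $\operatorname{avg}$. For $i\in I$, (S1) reads

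$$
F^i_j(\theta^i_j)\le F^i_j(\Theta^i)+\big[F^i_j(\Theta^i)-F^i_{j+1}(\Theta^i)\big]+2b_k\langle z^i,\theta^i(x_j)\rangle-\|u^i\|^2+\chi^i .
$$

The first term contributes at most $\frac12\mathbb EP_{k-1}$ to the expectation of (6). The brackets telescope, because functions outside $I$ do not change, and contribute $\frac12\mathbb E(P_{k-1}-P')$. Using $\|\bar u\|^2\le\operatorname{avg}\|u^i\|^2$, we obtain

$$
\mathbb EP_k\le\mathbb EP_{k-1}+\mathbb E\sum_j\Big[\gamma\operatorname{avg}\langle z^i,\theta^i(x_j)\rangle-\frac{\|\bar u\|^2}{2q}+\frac1{2n}\sum_{i\in I}\chi^i\Big]. \tag{7}
$$

**The quadratic model.** For each step, using $\tilde z$ before it is refreshed, define

$$
\hat L(w)=\frac\lambda2\|w\|^2+\operatorname{avg}\langle z^i,\theta^i(w)\rangle+\Big[\frac1n\sum_i\langle\tilde z^i,\theta^i(w)\rangle-\operatorname{avg}\langle\tilde z^i,\theta^i(w)\rangle\Big].
$$

The bracket has conditional mean zero at $w=x_j$ and at any fixed $w$.

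Let $\Phi$ be the sum of $\gamma\hat L$ over all earlier steps of all epochs, and let $\Phi^+=\Phi+\gamma\hat L$. This quadratic has Hessian $\lambda W$ times the identity, and $\nabla\Phi^+(x_j)=-\gamma\bar u$. Moreover $\lambda W\ge\lambda(B_{k-1}+\gamma)=q\gamma^2$. Hence

$$
\min\Phi^+=\Phi^+(x_j)-\frac{\gamma^2\|\bar u\|^2}{2\lambda W}\ge\min\Phi+\gamma\hat L(x_j)-\frac{\|\bar u\|^2}{2q}. \tag{8}
$$

Sum (7) and (8) through epoch $k$, and call the final model $\Phi_k$. The point $w_k$ is the $\gamma$-weighted mean of all the $x_j$, so convexity of the squared norm yields

$$
\mathbb E\Big[P_k+\frac{\lambda B_k}2\|w_k\|^2-\frac1{2n}\sum\chi\Big]\le\mathbb E\min\Phi_k .
$$

By (S2) and the positive homogeneity of $M$,

$$
B_k\,\mathbb EJ(w_k)\le\mathbb E\min\Phi_k+C .
$$

In batch mode $\Phi_k=B_kL(\cdot,\alpha_k)$, so $\min\Phi_k=B_kD(\alpha_k)$. In stochastic mode, let $w^*$ minimize $J$. Since $z^i\in Q^i$, we have $\mathbb E\hat L(w^*)\le J(w^*)$, and so $\mathbb E\min\Phi_k\le B_kJ(w^*)$. In both modes the gap is at most $C/B_k$.

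**Growth of $B_k$.** We have $B_1=\lambda$. For $q=1$, the identity $b_k^2=\lambda B_k$ gives $\sqrt{B_k}-\sqrt{B_{k-1}}\ge\sqrt\lambda/2$. Thus $B_k\ge\lambda(k+1)^2/4$.

For $q=n$, put $\zeta_k=B_k/(\lambda n)$. Then $\zeta_1=1/n$ and $\zeta_k\ge\zeta_{k-1}+\sqrt{\zeta_{k-1}}$. In particular $\zeta_k\ge n^{-2^{1-k}}$, so $\zeta_{k_0}\ge1/2$. For $\zeta\ge1/9$ we have $\sqrt{\zeta+\sqrt\zeta}\ge\sqrt\zeta+1/3$. Therefore $\zeta_{k_0+k}\ge(k+2)^2/9$. ∎

## Appendix B: Proof of Lemma 5

Discard zero vectors and normalize so that $\|u_t\|=1$. Let $X$ be the final value of $\sum_cr_c$. Update $t$ raises this sum by at least $\rho_t^2$, so $\sum_t\rho_t^2\le X$.

Let $U=\sum_t\varepsilon_t\rho_tu_t$, with independent uniform signs $\varepsilon_t$. Conditioning on one sign and applying Jensen's inequality gives $\mathbb ER_c(U)\ge\max_t\rho_tR_c(u_t)$. Since $A\le\beta$ at every update,

$$
X\le\beta^2+\sum_c\mathbb ER_c(U)\le\beta^2+\beta\,\mathbb E\|U\|\le\beta^2+\beta\sqrt X .
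$$

Hence $X\le3\beta^2$.

Weights only increase, so it suffices to prove the second claim just after $u_t$ is processed. It is trivial if $A=0$. Otherwise let $f(x)=\sum_c(xa_c-r_c)_+$, using the new weights. Then:

* $f(x)=0$ for $x\le\max\{\rho,A/\nu\}$, by (3);
* $f(x)\le x^2$ for $x>\rho$, by the maximality of $\rho$;
* $f(x)\le Ax$ for all $x\ge0$.

Integrating term by term,

$$
\sum_c\frac{a_c^2}{2r_c}=\int_0^\infty\frac{f(x)}{x^3}\,dx\le\int_{A/\nu}^A\frac{dx}x+\int_A^\infty\frac A{x^2}\,dx=\log\nu+1 .
$$

Finally, (4) follows from the two claims by Cauchy–Schwarz with weights $r_c$. ∎

## Appendix C: Proof of Theorem 6

**One gate.** The function $\sigma_\tau$ is convex and nondecreasing in each argument. The probability vector $\pi$ used to choose a child is a subgradient. For $\tau>0$, the derivative in $\tau$ is the entropy of $\pi$ minus $2\Lambda$, which is at most $-\Lambda$.

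By induction through the circuit, $F_v$ is convex and $F_v^+\le F_v$. Also, the expected indicator vector $z_v(\theta)$ of the random derivation from $v$ is a subgradient of $F_v$ at $\theta$. Initially $F=M$, so $F(0)=0$.

Fix an update $u$ and a max gate $v$. Put $r=2R_v(u)$ and $\kappa=\min\{r^2/(8\tau),r\}$, with $\kappa=r$ if $\tau=0$. Suppose the entries of $\xi$ lie in an interval of length $r$. Hoeffding's lemma and the bound $\sigma_\tau(x+\xi)\le\sigma_\tau(x)+\max_j\xi_j$ give

$$
\sigma_\tau(x+\xi)\le\sigma_\tau(x)+\langle\pi,\xi\rangle+\kappa . \tag{9}
$$

If $r>0$, then (5) and $\Lambda\ge16$ give

$$
\Lambda(\tau^+-\tau)=\frac{r^2}{\tau^++\tau}\ge\frac{r^2}{2\tau+r/4}\ge\frac{r^2}{\max\{4\tau,r/2\}}=2\kappa .
$$

If $r=0$, then $\tau^+=\tau$ and $\kappa=0$. In either case,

$$
\sigma_{\tau^+}\le\sigma_\tau-2\kappa . \tag{10}
$$

**Condition (S1).** Put $h=2\Psi^\top u$, and define

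$$
a_v=F_v(\tilde\theta+h)-F_v(\tilde\theta),\qquad \mu_v=\langle z_v(\tilde\theta),h\rangle .
$$

Let $\mathcal I_v$ be the interval spanned by the totals of $h$ over derivations from $v$. Its length is $2R_v(u)$. Convexity gives $\mu_v\le a_v\le\langle z_v(\tilde\theta+h),h\rangle$, so both $\mu_v$ and $a_v$ lie in $\mathcal I_v$. We claim that

$$
F^+_v(\tilde\theta)\le F_v(\tilde\theta)-(a_v-\mu_v). \tag{11}
$$

This holds with equality at leaves and is preserved by sum gates.

At a max gate, $\mathcal I_j\subseteq\mathcal I_v$ for every child $j$. So (9) applies at $x=(F_j(\tilde\theta))_j$, both to $\xi_j=a_j$ and to $\xi_j=\mu_j-a_j\in[-r,0]$. The first choice gives $a_v\le\sum_j\pi_ja_j+\kappa$. The second, with the induction hypothesis and (10), gives

$$
F^+_v(\tilde\theta)\le F_v(\tilde\theta)+\sum_j\pi_j(\mu_j-a_j)+\kappa-2\kappa\le F_v(\tilde\theta)+\mu_v-a_v ,
$$

where we used $\mu_v=\sum_j\pi_j\mu_j$. This proves (11).

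At the root, (11) says

$$
F(\tilde\theta+h)+F^+(\tilde\theta)\le2F(\tilde\theta)+\langle\tilde z,h\rangle .
$$

We also have $F(\tilde\theta+h)\ge F(\theta)+\langle z,\tilde\theta+h-\theta\rangle$ and $\langle z-\tilde z,h\rangle=2\|u\|^2$. Together these give (S1) with charge $\chi=-\|u\|^2$.

**Condition (S2).** Let $u_1,u_2,\dots$ be the updates so far, and put $V=\sum_t\|u_t\|^2$. Fix $\theta$. Let $\mathcal D$ be the max gates, counted with multiplicity, of a derivation attaining $M(\theta)$. Since $\sigma_\tau(x)\ge x_j-2\Lambda\tau$ for each $j$,

$$
M(\theta)-F(\theta)\le2\Lambda\sum_{v\in\mathcal D}\tau_v=4\sqrt\Lambda\sum_{v\in\mathcal D}\Big(\sum_tR_v(u_t)^2\Big)^{1/2}.
$$

Group $\mathcal D$ by the number of max gates above each member in the derivation. There are at most $H$ groups. Within a group the subderivations are disjoint and can be replaced independently.

For a given $u$, replace all subderivations of one group by maximizers of $\langle u,\psi\rangle$, and then all by minimizers. This gives two labels whose values of $\langle u,\psi_y\rangle$ differ by the sum of $R_v(u)$ over the group. That sum is therefore at most $2G\|u\|$.

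Thus (4) applies to $\mathcal D$ with $\beta=2HG$, and

$$
M(\theta)-F(\theta)+\tfrac12\sum\chi\le8HG\sqrt{6\Lambda(1+\log\nu)V}-\frac V2\le192\,G^2H^2\Lambda(1+\log\nu).\qquad∎
$$

## Appendix D: Proof of Corollary 7

**Part 1.** Bodlaender and Hagerup (1998) convert a tree decomposition with bags of size at most $\omega$ into a rooted binary one with $O(m)$ bags, each of size at most $3\omega$, and depth $O(\log m)$. Assign each clique to one bag containing it.

For each bag and each assignment to the variables it shares with its parent, create a max gate over the extensions to the whole bag. Each extension is a sum gate over the assigned clique states and the corresponding gates of the child bags. By the running intersection property, derivations correspond to labelings. This circuit has the stated size, with $H=O(\log m)$, $S\le s^{3\omega}$ and $\nu=O(m)$. Apply Theorem 6.

**Part 2.** We use the depth reduction idea of Valiant et al. (1983). At a constant-factor cost, let sum gates have at most two children. An *expansion* $b\to\mathbf c$ is a max gate with one chosen child, a sum gate with all its children, or a leaf with none. Let $\hat b$ be $b$ if $b$ is a leaf, and the empty sum otherwise.

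We build gates $[a]_j$ for derivations from $a$, and gates $[a/a']_j$ for derivations from $a$ with one occurrence of $a'$ left unexpanded. At level $0$ only the gates $[a/a]_0$ exist, and they are empty sums. Omitting terms that use a nonexistent gate, and gates that have no terms, set

$$
[a]_{j+1}=\max_{b\to\mathbf c}\Big\{[a/b]_j+\hat b+\sum_{c\in\mathbf c}[c]_j\Big\},
$$

$$
[a/a']_{j+1}=\max\Big\{[a/a']_j,\ \max_{b\to\mathbf c,\ c\in\mathbf c}\Big([a/b]_j+[c/a']_j+\sum_{c'\in\mathbf c\setminus c}[c']_{j+1}\Big)\Big\}.
$$

Each right side is a single max gate over sum gates. Every new derivation glues together into an old one with the same leaves.

Conversely, level $j$ covers every old derivation with fewer than $2^j$ expanded vertices, by induction on $j$. For $[a]$, split at a centroid $b$, so that each piece has at most half the vertices. For a nonempty derivation of type $[a/a']$, follow the path to the unexpanded vertex. Let $b$ be the last expanded vertex on it such that at most half the expanded vertices lie outside the subtree of $b$. Both pieces along the path then have at most half the vertices. The side piece is covered at level $j+1$ by the first case.

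So $O(\log m)$ levels suffice, each of size $O(Z^3)$. We get $H=O(\log m)$, $S=O(Z)$ and $\nu\le3^H$. Apply Theorem 6. ∎

## Appendix E: Proof of Theorem 8

We first show that $\sum_vR_v(u)\le6G\|u\|$. For $v$ in one residue class modulo $3$, the windows $\{v-1,v,v+1\}$ are disjoint. In each window fix the two neighbours as in a maximizer $(a,b)$ of $|h_v^u|$, and fix all remaining nodes outside the class arbitrarily.

Form one labeling with $y_v=b$ where $h_v^u(a,b)>0$ and $y_v=0$ elsewhere in the class. Form a second with the opposite choices. Their values of $\langle u,\psi_y\rangle$ differ by the sum of $R_v(u)$ over the class, which is therefore at most $2G\|u\|$. Summing over the three classes proves the claim. Lemma 5 now gives

$$
\sum_vt_v\le T:=864\,G^2(1+\log m).
$$

Switching the nodes from left to right shows that

$$
\langle u,\psi_y\rangle=\langle u,\psi_{\mathbf 0}\rangle+\sum_vh^u_v(y_{v-1},y_v).
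$$

Let $\delta=z-\tilde z$, with blocks $\delta_v$, and let $u=\Psi\delta$. Averaging the identity under $z$ and $\tilde z$ gives $\|u\|^2\le\sum_vR_v(u)\|\delta_v\|_1$. By Cauchy–Schwarz, Lemma 5 for the updated weights, and $\|\delta_v\|_1\le2$,

$$
\|u\|^2\le\frac14\sum_vt_v^+\|\delta_v\|_1^2\le\frac14\sum_vt_v\|\delta_v\|_1^2+\sum_v(t_v^+-t_v).
$$

Negative entropy is $1$-strongly convex on the simplex in the $\ell_1$ norm, so $\Delta\ge\frac14\sum_vt_v\|\delta_v\|_1^2$. Lemma 3 therefore gives (S1) with $\chi=2\eta_j+\sum_v(t_v^+-t_v)$. Since $0\le d\le2T\log s$ and $\sum_j\eta_j\le2G^2$, condition (S2) holds with

$$
C=2T\log s+T/2+2G^2 .
$$

For the running time, a query is an entropic flow problem with $O(ms^2)$ arcs. We have $\|x_j\|\le3G/\lambda$, so the costs, weights and inverse tolerances are bounded as the cited result requires. Repeating the solver polylogarithmically many times and keeping the best feasible flow makes all queries succeed with high probability. An update takes $O(\mathcal T+ms^2+m\log m)$ time. Theorem 2 bounds the number of calls. ∎

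## Appendix F: Proof of Theorem 9

The chain of hidden vectors follows Kornowski and Shamir (2024). We choose the vectors on the label side so that a fourth moment inequality holds, which lets us handle a sum of hinge losses.

**The instance.** Put $\bar k=k+1$, $m_0=2\bar k^5$, $p=2\bar k$ and $c=G/(32\lambda\bar k^{3/2})$. Here $\mathbb E$ denotes the mean over $v\in\{1,\dots,m_0\}$. We will choose orthonormal $u_1,\dots,u_{\bar k}\in\mathbb R^p$ and orthogonal $\xi_0,\dots,\xi_k\in[-1,1]^{m_0}$, with $\xi_0=\mathbf 1$. Set $\xi_{\bar k}=0$.

State $0$ of every node has zero loss and zero feature vector. State $1$ of node $v\le m_0$ has

$$
\ell_v=\frac{Gc}{4m_0},\qquad \psi_v=\frac G{4m_0}\sum_{j=1}^{\bar k}\big(\xi_{j-1}(v)-\xi_j(v)\big)u_j .
$$

State $1$ of the last node has loss $0$ and feature vector $-Gu_1/8$. For $y\in\{0,1\}^{m_0}$, Bessel's inequality gives $\sum_j(\mathbb E\,\xi_jy)^2\le1$. So every label has feature norm at most $G/2+G/8$.

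**The adversary.** Let pass $j$ submit $(w_j,z_j)$. When taking inner products with a vector $\xi$, restrict $z_j$ to state $1$ of the first $m_0$ nodes.

Choose $u_j$ orthogonal to $w_1,\dots,w_j$ and to $u_1,\dots,u_{j-1}$. Intersect $[-1,1]^{m_0}$ with the subspace orthogonal to $z_1,\dots,z_j$ and to all entrywise products of three of $\xi_0,\dots,\xi_{j-1}$, with repetition allowed. Choose $\xi_j$ to be a vertex of this polytope.

The answer to pass $j$ depends only on vectors already chosen, so all answers agree with the final instance. Finally, choose $u_{\bar k}$ orthogonal to $\hat w$, to all $w_j$ and to the earlier $u_j$.

**Moments.** Each $\xi_j$ is subject to at most $2k^3$ equations. Being a vertex, it has all but a fraction $\bar k^{-2}\le1/4$ of its entries equal to $\pm1$. For $X=\sum_{j=0}^k\delta_j\xi_j$, orthogonality gives $\mathbb EX^2\ge\frac34\|\delta\|^2$.

Expand $\mathbb EX^4$, and consider a monomial with sorted indices $j_1\le j_2\le j_3\le j_4$.

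* If $j_3<j_4$, its mean is zero by construction.
* If $j_3=j_4$ and $j_1<j_2$, its mean is within $\bar k^{-2}$ of $\mathbb E\,\xi_{j_1}\xi_{j_2}=0$.
* The remaining monomials have paired indices and contribute at most $3\|\delta\|^4$ in total.

Thus $\mathbb EX^4\le3\|\delta\|^4+\bar k^{-2}\|\delta\|_1^4\le4\|\delta\|^4$. For $\delta\ne0$, Hölder's inequality gives

$$
\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\|\delta\|}4 .
$$

**The gap.** For any $w$, put $a_0=c$, $a_j=\langle w,u_j\rangle$ for $j\ge1$, and $\delta_j=a_j-a_{j+1}$. Then $\mathbb EX=c-a_1$, and

$$
J(w)=\frac\lambda2\|w\|^2+\frac G4\,\mathbb EX_++\frac G8(a_1)_+\ge\frac G8\big(\mathbb E|X|+c\big).
$$

At $\hat w$ we have $a_{\bar k}=0$, so $\sum_j\delta_j=c$ and $\|\delta\|\ge c/\sqrt{\bar k}$. At $w=c\sum_ju_j$ we have $X=0$ and $J(w)=\lambda\bar kc^2/2+Gc/8$. Therefore

$$
J(\hat w)-\min J\ge\frac{Gc}{32\sqrt{\bar k}}-\frac{\lambda\bar kc^2}2=\frac{G^2}{2048\,\lambda\bar k^2}.\qquad∎
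$$
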